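# A short proof of the central limit theorem for traces of sample covariance matrices with unbounded population spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin (2022) showed by graph enumeration that the traces of the first $m$ powers of a high-dimensional sample covariance matrix are jointly asymptotically normal when the population spectral norm is $O(\log p)$. We give a short proof that uses no graphs or resolvents and computes no limiting variance. It applies whenever the spectral norm is $p^{o(1)}$. We also treat Yin's companion theorem on the first two traces, in which the norm has order $p^\alpha$. It holds with $4+\varepsilon$ moments for $\alpha<1$ (for $\alpha<1/2$ if the entries are $\pm1$), and examples show that it can fail beyond these ranges.

## 1. Introduction

Many procedures of high-dimensional inference are built on traces of powers of a sample covariance matrix. For independent copies $\mathbf y_1,\dots,\mathbf y_n$ of a centered vector in $\mathbb R^p$ with covariance matrix $\Sigma$, put
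$$
B=\frac1n\sum_{k=1}^n\mathbf y_k\mathbf y_k',\qquad T_\ell=\operatorname{tr}B^\ell .
$$
Linear combinations of the $T_\ell$ are the *linear spectral statistics* of $B$ with polynomial test functions. We study them when $p$ and $n$ are proportional.

Jonsson (1982) obtained their central limit theorem (CLT) for $\Sigma=I$. Bai and Silverstein (2004) allowed general $\Sigma$ and analytic test functions. Their fourth-moment condition was relaxed by Pan and Zhou (2008) and Najim and Yao (2016), and Yin and Zhou (2026) treat dependent coordinates. All these papers require $\|\Sigma\|$ to be bounded. Liu, Hu, Bai and Song (2023) allow a fixed number of divergent eigenvalues.

Theorem 2.1 of Yin (2022) allows any number of eigenvalues to diverge, at rate $O(\log p)$. Its proof expands every mixed moment over graphs, sorts the graphs into four types, and bounds them by a case analysis of edge multiplicities. We know of no other proof in this generality.

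Our proof rests on one observation. Consider random matrices that have small spectral norm and change little in *trace norm* when one observation is deleted. This class is closed under products, conditional expectations and passage to the diagonal, and traces of its members concentrate. To leading order, the conditional variance of the martingale associated with $T_\ell$ is such a trace. It is therefore close to its mean, which need not be evaluated. Bessel's inequality then justifies normalizing by the covariance matrix. The only non-elementary results we quote are the martingale CLT and a moment inequality for a single quadratic form.

Several ingredients are borrowed. The martingale over observations and its linearization in quadratic forms follow Bai and Silverstein (2004), who go on to compute the limit of the conditional variance. Our variance bound is that of Efron and Stein (1981), and its use with low-rank perturbations is standard. See, for example, Shcherbina (2011), who also controls truncation in trace norm. Chatterjee (2009) replaced variance computations by concentration, for entries that are smooth functions of Gaussian variables. He also bounded the variance of a trace from below using products along cycles. Section 4 follows the martingale treatment of U-statistics in Hall (1984) and Chen, Zhang and Zhong (2010).

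Section 2 states the results. Section 3 proves the main theorem. Section 4, which is independent of Section 3, treats the companion theorem. Auxiliary lemmas are in Section 5.

We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and trace norms, and $D_A$ for the diagonal part of $A$. The $L^r$ norm of a random variable is $\|\cdot\|_r$, and $K$ denotes constants independent of $n$. The notation $a_n\prec b_n$ means that, for each $\eta>0$, $|a_n|\le n^\eta b_n$ for all large $n$. All estimates are uniform in the observation indices $j,k$.

## 2. Model assumptions and main theorems

Let $\tau_1\ge\dots\ge\tau_p\ge0$ be the eigenvalues of $\Sigma=(\sigma_{ij})\ne0$.

**Assumption A.** $p/n\to c\in(0,\infty)$.

**Assumption B.** $\mathbf y_k=\Sigma^{1/2}\mathbf x_k$, where the entries of $X=(\mathbf x_1,\dots,\mathbf x_n)=(x_{ik})$ are independent copies of a fixed variable $x$ with
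$$
\mathbb Ex=0,\qquad \mathbb Ex^2=1,\qquad \mathbb Ex^4=\nu_4+3,\qquad \mathbb E|x|^\gamma<\infty\ \text{ for some }\gamma>4 .
$$

**Assumption C.** $\|\Sigma\|\prec1$ and $\liminf p^{-1}\operatorname{tr}\Sigma>0$.

**Assumption C′.** Either (a) $\tau_1^2=o(\operatorname{tr}\Sigma^2)$, or (b) $\nu_4>-2$, $\liminf\tau_p>0$ and $\tau_1=o(n)$.

Decreasing $\gamma$ if necessary, we write $\gamma=4+2\varepsilon$ with $0<\varepsilon\le1$. The value $\nu_4=-2$ corresponds to $x=\pm1$. If in addition $\Sigma$ is diagonal, then $T_1$ is constant and cannot be normalized. We exclude this combination throughout.

Let $T=(T_1,\dots,T_m)'$. Its covariance matrix $\Psi_m$ exists only if $\mathbb Ex^{4m}<\infty$, because $T_m\ge(\tau_1(v'\mathbf x_1)^2/n)^m$ for a leading unit eigenvector $v$ of $\Sigma$. Otherwise the mean and covariance have to be taken after truncation, as in Yin's proof. We cover both readings. Put
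$$
\hat x=x\,\mathbf 1(|x|\le\sqrt n),\qquad \tilde x=(\hat x-\mathbb E\hat x)/\sqrt{\operatorname{Var}\hat x},
$$
and let a hat or tilde mark any object built from these entries.

**Theorem 2.1.** *Let Assumptions A, B and C hold, and fix $m$.*

*(i) The matrix $\tilde\Psi_m$ is invertible for large $n$, and $\tilde\Psi_m^{-1/2}(T-\mathbb E\tilde T)\xrightarrow{D}N_m(0,I_m)$.*

*(ii) If $\mathbb Ex^{4m}<\infty$, then $\Psi_m$ is invertible for large $n$, and*
$$
\Psi_m^{-1/2}(T-\mathbb ET)\xrightarrow{D}N_m(0,I_m).
$$

This contains Theorem 2.1 of Yin (2022), where $\tau_1=O(\log p)$ and $\tau_p$ is bounded away from zero.

For symmetric matrices $A$ and $C$, define
$$
Q_k(A)=\frac{\mathbf x_k'A\mathbf x_k-\operatorname{tr}A}{n},\qquad \langle A,C\rangle=\operatorname{tr}(2AC+\nu_4D_AD_C).
$$
For nonrandom $A$, expanding the square gives
$$
n^2\,\mathbb EQ_k(A)^2=2\sum_{i\ne j}a_{ij}^2+(\nu_4+2)\sum_ia_{ii}^2=\langle A,A\rangle. \tag{2.1}
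$$
With $h=\operatorname{tr}\Sigma^2$ and $\Gamma=2\Sigma^2+2n^{-1}(\operatorname{tr}\Sigma)\Sigma$, the explicit normalizing matrix in Theorem 2.2 of Yin (2022) is
$$
\Phi=\frac1n\begin{pmatrix}\langle\Sigma,\Sigma\rangle&\langle\Sigma,\Gamma\rangle\\ \langle\Sigma,\Gamma\rangle&\langle\Gamma,\Gamma\rangle+4h^2/n\end{pmatrix}.
$$

**Theorem 2.2.** *Under Assumptions A, B and C′,*
$$
\Phi^{-1/2}(T_1-\mathbb ET_1,\ T_2-\mathbb ET_2)'\xrightarrow{D}N_2(0,I_2).
$$

Yin states this conclusion with 6 or 16 moments, for $\tau_p$ bounded below and $\tau_1\asymp p^\alpha$ with any $\alpha\ge0$. Assumption C′ covers $\alpha<1$, or $\alpha<1/2$ when $x=\pm1$. It also covers every $\alpha$ if the number of eigenvalues comparable to $\tau_1$ diverges. Section 4.3 shows that the conclusion can fail for each larger $\alpha$, so a restriction is necessary. We do not consider the variant in which the sample mean is subtracted.

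## 3. Proof of Theorem 2.1

We first reduce the theorem to the following statement about truncated entries.

**Proposition 3.1.** *The matrix $\tilde\Psi_m$ is invertible for large $n$. For every sequence $u=u(n)\in\mathbb R^m$ with $u'\tilde\Psi_mu=1$, we have $u'(\tilde T-\mathbb E\tilde T)\xrightarrow{D}N(0,1)$. If $\nu_4>-2$, then also $|u|\prec1$.*

### 3.1. Truncation

If $x=\pm1$, then $\tilde X=X$, and the theorem follows from the proposition by the Cramér–Wold device. Assume therefore that $\nu_4>-2$.

Let $\mu=\mathbb E\hat x$ and $\varsigma^2=\operatorname{Var}\hat x$. Assumption B gives $|\mu|+|1-\varsigma|\le Kn^{-1-\varepsilon}$. Put
$$
s=n^{-1/2}\|\tilde X\|,\qquad \rho=n^{-1/2}\|X-\tilde X\|_*,\qquad z_{ik}=n^{-1/2}|x_{ik}-\hat x_{ik}| .
$$
All moments of $s$ are $\prec1$ by Lemma 5.3. Since $X-\tilde X=(X-\hat X)+\mu\mathbf 1_p\mathbf 1_n'+(\varsigma-1)\tilde X$,
$$
\rho\le\sum_{i,k}z_{ik}+Kn^{-\varepsilon}(1+s).
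$$
Suppose $\mathbb E|x|^g<\infty$ with $g\ge\gamma$. Each $z_{ik}$ is zero or exceeds one, so $\sum\mathbb Ez_{ik}^r\le Kn^{2-g/2}\le Kn^{-\varepsilon}$ for $1\le r\le g$. Expanding $(\sum z_{ik})^r$ and using independence, we get $\mathbb E\rho^r\prec n^{-\varepsilon}$ for integers $1\le r\le g$.

Replacing the $2\ell$ factors $X$ in $T_\ell$ one at a time gives
$$
|T_\ell-\tilde T_\ell|\le2\ell\,\|\Sigma\|^\ell\rho\,(s+\rho)^{2\ell-1}.
$$
The case $r=1$ shows that $T_\ell-\tilde T_\ell=o_P(n^{-\varepsilon/2})$. If $\mathbb Ex^{4m}<\infty$, the case $r=4m$ and Hölder's inequality show that $\|T_\ell-\tilde T_\ell\|_2\prec n^{-\varepsilon/(4m)}$ for $\ell\le m$.

For $u$ as in Proposition 3.1, it follows that $u'(T-\tilde T)\to0$ in probability. This gives (i) by the Cramér–Wold device. Under the hypothesis of (ii) the convergence holds in $L^2$, so $u'\Psi_mu\to1$ and $u'(T-\mathbb ET)\xrightarrow{D}N(0,1)$. The directions of the vectors $u(n)$ are arbitrary, so (ii) follows as well.

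**For the rest of Section 3 the entries are truncated and we omit the tildes.** Thus $|x|\le K\sqrt n$ and $\mathbb E|x|^\gamma\le K$, and the fourth cumulant $\nu_4$ converges to its original value. For $r\ge4$ we have $\mathbb E|x|^{2r}\le Kn^{r-2-\varepsilon}$. Lemma 5.1 then gives, for nonrandom symmetric $A$,
$$
\mathbb E|Q_k(A)|^r\le Kn^{-1-\varepsilon}\|A\|^r\qquad(r\ge4). \tag{3.1}
$$

### 3.2. Stable matrices

Let $\mathbb E_k$ denote integration over $\mathbf x_{k+1},\dots,\mathbf x_n$. For a $p\times p$ matrix $A$ of polynomials in the entries of $X$, let $A^{(j)}$ be the result of setting $\mathbf x_j=0$. Call $A$ *stable* if
$$
\mathbb E\|A\|^r+\mathbb E\|A-A^{(j)}\|_*^r\prec1\qquad\text{for every fixed }r\ge1 .
$$

**Lemma 3.2.** *The matrices $B^{(k)}$ are stable, as are nonrandom matrices of norm $\prec1$. If $A$ and $C$ are stable, so are $A+C$, $AC$, $D_A$, $(n^{-1}\operatorname{tr}A)I$ and $\mathbb E_kA$. Every stable $A$ satisfies*
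$$
\operatorname{Var}(\operatorname{tr}A)\prec n. \tag{3.2}
$$

*Proof.* Both $\|B^{(k)}\|$ and $\|\mathbf y_j\mathbf y_j'/n\|_*$ are at most $\|B\|$, whose moments are $\prec1$ by Lemma 5.3. Nonrandom matrices and sums are immediate. For products, apply the Cauchy–Schwarz inequality to $\|AC\|\le\|A\|\|C\|$ and to
$$
\|AC-A^{(j)}C^{(j)}\|_*\le\|A-A^{(j)}\|_*\|C\|+\big(\|A\|+\|A-A^{(j)}\|_*\big)\|C-C^{(j)}\|_* .
$$
The linear maps $A\mapsto D_A$ and $A\mapsto(p^{-1}\operatorname{tr}A)I$ contract both norms. For $\mathbb E_kA$ use Jensen's inequality, noting that $\mathbb E_kA-(\mathbb E_kA)^{(j)}$ equals $\mathbb E_k(A-A^{(j)})$ if $j\le k$ and vanishes otherwise.

Finally, $\mathbb E_j-\mathbb E_{j-1}$ annihilates anything that does not involve $\mathbf x_j$. Hence
$$
\operatorname{Var}(\operatorname{tr}A)=\sum_j\big\|(\mathbb E_j-\mathbb E_{j-1})\operatorname{tr}(A-A^{(j)})\big\|_2^2\le\sum_j\mathbb E\|A-A^{(j)}\|_*^2\prec n.\qquad\square
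$$

### 3.3. Martingale decomposition

**Lemma 3.3.** *For each fixed $\ell$ there are symmetric stable matrices $A_{\ell k}$, depending only on $\mathbf x_1,\dots,\mathbf x_{k-1}$, such that*
$$
\Big\|T_\ell-\mathbb ET_\ell-\sum_{k=1}^nQ_k(A_{\ell k})\Big\|_2^2\prec n^{-\varepsilon}.
$$
*In particular, $\operatorname{Var}T_\ell\prec1$.*

*Proof.* Fix $k$. For $1\le a\le\ell$ put $G_a=\Sigma^{1/2}(B^{(k)})^{a-1}\Sigma^{1/2}$ and $t_a=n^{-1}\operatorname{tr}G_a$. Expand $T_\ell=\operatorname{tr}(B^{(k)}+\mathbf y_k\mathbf y_k'/n)^\ell$. Every term other than $\operatorname{tr}(B^{(k)})^\ell$ is a product of scalars
$$
n^{-1}\mathbf y_k'(B^{(k)})^{a-1}\mathbf y_k=t_a+Q_k(G_a).
$$
Multiply out, and group the terms with no factor $Q_k$, with one, and with at least two:
$$
T_\ell=F_k+Q_k(C_k)+R_k .
$$
Neither $F_k$ nor $C_k$ involves $\mathbf x_k$. The matrix $C_k$ is a linear combination of the $G_a$ whose coefficients are fixed polynomials in $t_1,\dots,t_\ell$, so it is symmetric and stable.

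The remainder $R_k$ has a bounded number of terms, each a product of some $t_a$'s and of $d\ge2$ factors $Q_k(G_a)$. Integrate its square first over $\mathbf x_k$, using Hölder's inequality and (3.1) with $r=2d$. This gives $\mathbb ER_k^2\prec n^{-1-\varepsilon}$.

With $A_{\ell k}=\mathbb E_{k-1}C_k$, independence of the columns gives
$$
(\mathbb E_k-\mathbb E_{k-1})T_\ell=Q_k(A_{\ell k})+(\mathbb E_k-\mathbb E_{k-1})R_k .
$$
The last terms are orthogonal for different $k$, so summing proves the first claim. The second follows because $\mathbb EQ_k(A_{\ell k})^2\prec n^{-1}$ by (2.1). $\square$

### 3.4. A lower bound on the variance

**Lemma 3.4.** *For each $\ell\ge2$ there is $\kappa>0$ such that, for large $n$, $\mathbb E(T_\ell-P)^2\ge\kappa$ for every polynomial $P$ of degree less than $2\ell$ in the entries of $X$.*

*Proof.* For rows $i_1<\dots<i_\ell$ and columns $j_1<\dots<j_\ell$, put
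$$
w=\prod_{s=1}^\ell x_{i_sj_s}x_{i_{s+1}j_s},\qquad i_{\ell+1}=i_1 .
$$
This is a product of $2\ell$ distinct entries. Any other monomial of degree at most $2\ell$ misses one of these entries and is therefore orthogonal to $w$. So the $\binom p\ell\binom n\ell$ monomials $w$ are orthonormal, and $\mathbb E[(T_\ell-P)w]=n^{-\ell}c_w$, where $c_w$ is the coefficient of $w$ in
$$
n^\ell T_\ell=\sum_{(a_s),(b_s),(k_s)}\ \prod_{s=1}^\ell\sigma_{b_{s-1}a_s}\,x_{a_sk_s}x_{b_sk_s},\qquad b_0=b_\ell .
$$
At most $(2\ell)!$ summands contribute to $c_w$. One of them contributes $\prod_s\sigma_{i_si_s}$, and a negative contribution must contain an off-diagonal entry of $\Sigma$. Thus
$$
c_w\ge\prod_s\sigma_{i_si_s}-(2\ell)!\,\|\Sigma\|^{\ell-1}\sum_{s<t}|\sigma_{i_si_t}| .
$$
Average over $w$. The product averages to $(p^{-1}\operatorname{tr}\Sigma)^\ell+O(\|\Sigma\|^\ell/p)$. Each $|\sigma_{i_si_t}|$ averages to at most $\|\Sigma\|/\sqrt{p-1}$, since $\|\Sigma\|_F^2\le p\|\Sigma\|^2$. By Assumption C, the average $\bar c$ of the $c_w$ is therefore bounded away from zero. Bessel's inequality gives
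$$
\mathbb E(T_\ell-P)^2\ge n^{-2\ell}\sum_wc_w^2\ge n^{-2\ell}\binom p\ell\binom n\ell\bar c^{\,2}\ge\kappa.\qquad\square
$$

### 3.5. Completing the proof of Proposition 3.1

The polynomial $T_\ell$ has degree $2\ell$, and $\operatorname{Var}T_1=\langle\Sigma,\Sigma\rangle/n>0$. So Lemma 3.4 shows that $\Psi_m$ is invertible for large $n$.

Let $W=\sum_\ell u_\ell(T_\ell-\mathbb ET_\ell)$ have variance one. Suppose that $\operatorname{Var}(\sum_{i\le\ell}u_iT_i)\prec1$ for some $\ell\ge2$. Then $u_\ell\prec1$ by Lemma 3.4. Since $\operatorname{Var}T_\ell\prec1$, the supposition also holds for $\ell-1$. Descending from $\ell=m$, we obtain
$$
u_2,\dots,u_m\prec1,\qquad\operatorname{Var}(u_1T_1)\prec1. \tag{3.3}
$$

**Entries other than $\pm1$.** By (2.1), $\operatorname{Var}T_1\ge(\nu_4+2)(\operatorname{tr}\Sigma)^2/(np)$, which is bounded away from zero. Hence $|u|\prec1$, and $A_k=\sum_\ell u_\ell A_{\ell k}$ is stable. By Lemma 3.3, the martingale $M=\sum_kQ_k(A_k)$ satisfies $\|W-M\|_2\to0$. Its conditional variance is
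$$
V=\sum_k\mathbb E_{k-1}Q_k(A_k)^2=n^{-2}\sum_k\operatorname{tr}\big(2A_k^2+\nu_4D_{A_k}^2\big).
$$
We have $\mathbb EV=\mathbb EM^2\to1$. The matrices under the trace are stable, so (3.2) and the triangle inequality give $\|V-\mathbb EV\|_2\prec n^{-1/2}$. By (3.1), $\sum_k\mathbb EQ_k(A_k)^4\prec n^{-\varepsilon}$, which implies Lindeberg's condition. Lemma 5.2 now gives $W\xrightarrow{D}N(0,1)$.

**Entries $\pm1$.** Here $u_1$ may be large, so we keep its term separate. We have exactly $u_1(T_1-\mathbb ET_1)=\sum_kQ_k(H)$ with $H=u_1(\Sigma-D_\Sigma)$, and $\|H\|_F^2\prec n$ by (2.1) and (3.3). Repeat the argument above with
$$
A_k=\sum_{\ell\ge2}u_\ell A_{\ell k},\qquad M=\sum_kQ_k(H+A_k).
$$
Lemma 5.1 gives $\sum_k\mathbb EQ_k(H)^4\le Kn^{-3}\|H\|_F^4\to0$, so Lindeberg's condition persists. The only new random term in $V$ is $4n^{-2}\sum_k\operatorname{tr}(HA_k)$.

Split $H=H_1+H_2$ spectrally, with $H_1$ carrying the eigenvalues of modulus at most $n^{1/4}$. Then $n^{-1/4}H_1A_k$ is stable, and $\|H_2\|_*\le n^{-1/4}\|H\|_F^2\prec n^{3/4}$. By (3.2) and the bound $|\operatorname{tr}(H_2A_k)|\le\|H_2\|_*\|A_k\|$, the standard deviation of $\operatorname{tr}(HA_k)$ is $\prec n^{3/4}$. Hence $\|V-\mathbb EV\|_2\prec n^{-1/4}$, and Lemma 5.2 applies again.

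This proves Proposition 3.1 and Theorem 2.1. $\square$

## 4. Proof of Theorem 2.2

No truncation is used in this section.

### 4.1. Martingale decomposition

Put
$$
Z_k=\mathbf x_k\mathbf x_k'-I,\qquad e_k=\operatorname{tr}(\Sigma Z_k),\qquad Y_k=h^{-1}\Sigma Z_k\Sigma,\qquad N_k=\sum_{j<k}Y_j .
$$
Substituting $\mathbf x_k\mathbf x_k'=I+Z_k$ in $T_2=n^{-2}\sum_{j,k}(\mathbf x_j'\Sigma\mathbf x_k)^2$ gives
$$
T_2-\mathbb ET_2=\sum_kQ_k\Big(\Gamma+\frac{2h}nN_k\Big)+\frac hn\cdot\frac1n\sum_k\frac{e_k^2-\mathbb Ee_k^2-2\operatorname{tr}(\Sigma^2Z_k)}h .
$$
The summands in the last average are independent and centered. By Lemma 5.1 their moments of order $\gamma/4>1$ are bounded, so the average is $o_P(1)$.

For real sequences $a,b$, put $A_0=a\Sigma+b\Gamma$, $\theta=2bh/n$ and $A_k=A_0+\theta N_k$. Whenever $\theta$ is bounded, and for arbitrary $\Sigma$,
$$
a(T_1-\mathbb ET_1)+b(T_2-\mathbb ET_2)=\sum_{k=1}^nQ_k(A_k)+o_P(1). \tag{4.1}
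$$
Moreover,
$$
(a,b)\,\Phi\,(a,b)'=n^{-1}\langle A_0,A_0\rangle+\theta^2. \tag{4.2}
$$
In particular $\Phi$ is invertible. It suffices to show that (4.1) tends to $N(0,1)$ whenever (4.2) equals one. In that case $|\theta|\le1$ and $\langle A_0,A_0\rangle\le n$.

### 4.2. Verifying the conditions of the martingale CLT

Let $\delta=\tau_1^2/h\le1$. We first show that $\theta\sqrt\delta\to0$. Passing to subsequences, we may assume that $\delta$ is bounded away from zero, so that C′(b) holds, and that $b\ne0$. Then only boundedly many $\tau_j$ exceed $\tau_1/2$, and $\tau_1^2=\delta h\ge p/K$.

Write $A_0=2b(\Sigma^2-\lambda\Sigma)$. The number $\lambda$ is at distance at least $\tau_1/4$ either from $\tau_1$ or from every $\tau_j\le\tau_1/2$. In both cases $\|A_0\|_F^2\ge b^2\tau_1^2p/K$. On the other hand, $\|A_0\|_F^2\le Kn$ by (2.1). So $|b|\tau_1\le K$, and $|\theta|\le K\tau_1/n\to0$, as required.

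We next need two estimates, the first for nonrandom symmetric $C$:
$$
\mathbb E\langle Y_j,C\rangle^2\le K\delta^2\langle C,C\rangle,\qquad\mathbb E|\langle Y_j,Y_j\rangle-2|\le K\sqrt\delta. \tag{4.3}
$$
For the first, $\langle Y_j,C\rangle$ is the centered quadratic form with matrix $h^{-1}\Sigma(2C+\nu_4D_C)\Sigma$. Apply (2.1), noting that $\|2C+\nu_4D_C\|_F^2\le K\langle C,C\rangle$.

For the second, write $Y_j=zz'-\Sigma^2/h$ with $z=\Sigma\mathbf x_j/\sqrt h$. We have $\langle zz',zz'\rangle=2|z|^4+\nu_4\sum_iz_i^4$, and the estimate follows from
$$
\|\Sigma^2/h\|_F^2\le\delta,\qquad\mathbb E(|z|^2-1)^2\le K\delta,\qquad\sum_i\mathbb Ez_i^4\le K\sum_i(\Sigma^2/h)_{ii}^2\le K\delta .
$$

Now let $v_k=\langle A_k,A_k\rangle/n$, so that $\mathbb E_{k-1}Q_k(A_k)^2=v_k/n$. Then
$$
nv_k=n(1-\theta^2)+\theta^2\sum_{j<k}\langle Y_j,Y_j\rangle+2\theta\sum_{j<k}\langle A_0,Y_j\rangle+2\theta^2\sum_{i<j<k}\langle Y_i,Y_j\rangle .
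$$
Each of the last two sums has orthogonal terms, and hence $L^2$ norm at most $K\delta n$ by (4.3). Therefore
$$
\mathbb E\Big|v_k-\Big(1-\theta^2+2\theta^2\,\frac{k-1}n\Big)\Big|\le K|\theta|\sqrt\delta\to0 .
$$
The expression in parentheses is at most 2, and its average over $k$ tends to 1. It follows that $n^{-1}\sum_kv_k\to1$ in probability and that $\max_k\mathbb E[v_k\mathbf 1(v_k>3)]\to0$.

The events $\{v_k>3\}$ thus contribute $o(1)$ to Lindeberg's sum. Lemma 5.1 and (2.1) give
$$
\mathbb E_{k-1}|Q_k(A_k)|^{2+\varepsilon}\le K(v_k/n)^{1+\varepsilon/2},
$$
where for $x=\pm1$ we first delete the diagonal of $A_k$. So the events $\{v_k\le3\}$ contribute $O(n^{-\varepsilon/2})$. Lemma 5.2 completes the proof. $\square$

### 4.3. The range of $\alpha$ cannot be enlarged

Let $\Sigma=\operatorname{diag}(\tau,1,\dots,1)$ with $\tau=p^\alpha$. Take $b=n/(2h)$, so that $\theta=1$, and choose $a$ so that $A_0=2b(\Sigma^2-\tau\Sigma)$.

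Suppose that $x$ is Gaussian and $\alpha\ge1$. Then $\sum_kQ_k(A_0)$ is a multiple of $\sum_{i\ge2}\sum_k(x_{ik}^2-1)$. It is independent of the first row of $X$ and tends to $N(0,\omega)$, where $\omega=\lim2np/\tau^2\in[0,\infty)$. Next,
$$
\sum_kQ_k(N_k)=\frac1{nh}\sum_{j<k}\sum_{i,l}\tau_i\tau_l(Z_j)_{il}(Z_k)_{il}.
$$
The terms with $(i,l)\ne(1,1)$ have total variance $O(1-\tau^4/h^2)=o(1)$. The remaining terms sum to
$$
\frac{\tau^2}{h}\cdot\frac1n\sum_{j<k}(x_{1j}^2-1)(x_{1k}^2-1)\xrightarrow{D}\chi_1^2-1 .
$$
So (4.2) tends to $1+\omega$, while the limit law of (4.1) has third cumulant 8. The conclusion of Theorem 2.2 therefore fails.

Suppose instead that $x=\pm1$ and $\alpha\ge1/2$. Then $Q_k(A_0)=0$ and (4.2) equals one. By (2.1), however, the martingale in (4.1) has variance at most $1-h^{-2}\operatorname{tr}\Sigma^4\le3/4$. A sufficiently small off-diagonal perturbation of $\Sigma$ makes $\Phi$ invertible and changes both quantities by $o(1)$. By Fatou's lemma, (4.1) cannot then tend to $N(0,1)$.

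## 5. Some lemmas

The first two lemmas are quoted from the literature.

**Lemma 5.1** (Bai and Silverstein, 2010, Lemma B.26). *Let $\mathbf x$ have independent coordinates distributed as $x$, with mean zero and variance one. For nonrandom symmetric $A$ and real $r\ge1$,*
$$
\mathbb E|\mathbf x'A\mathbf x-\operatorname{tr}A|^r\le K_r\big[(\mathbb Ex^4\,\operatorname{tr}A^2)^{r/2}+\mathbb E|x|^{2r}\operatorname{tr}|A|^r\big],
$$
*where $|A|=(A^2)^{1/2}$ and $K_r$ depends only on $r$.*

**Lemma 5.2** (Billingsley, 1995, Theorem 35.12). *For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be square-integrable martingale differences for a filtration $(\mathcal F_{nk})$. Suppose that $\sum_k\mathbb E(\xi_{nk}^2\mid\mathcal F_{n,k-1})\to1$ in probability, and that $\sum_k\mathbb E[\xi_{nk}^2\mathbf 1(|\xi_{nk}|\ge\eta)]\to0$ for every $\eta>0$. Then $\sum_k\xi_{nk}\xrightarrow{D}N(0,1)$.*

Much sharper forms of the last lemma are classical (Bai and Silverstein, 2010, Chapter 5), but the form we need has a short proof.

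**Lemma 5.3.** *Let Assumption A hold, and let the entries of $X$ be i.i.d. with mean zero, variance one and modulus at most $K\sqrt n$. Then $S=XX'/n$ satisfies $\mathbb E\|S\|^r\prec1$ for every fixed $r\ge1$.*

*Proof.* For $q\ge1$ we have $\mathbb E|x|^{2q}\le Kn^{q-1}$. For nonrandom $A\succeq0$, we claim that
$$
\mathbb E(\mathbf x_1'A\mathbf x_1/n)^q\le Kn^{-1}\operatorname{tr}A^q. \tag{5.1}
$$
For $q\ge2$ this follows from Lemma 5.1, since Jensen's inequality bounds both $(n^{-1}\operatorname{tr}A)^q$ and $(n^{-1}\operatorname{tr}A^2)^{q/2}$ by $Kn^{-1}\operatorname{tr}A^q$. For $1\le q<2$, split the form into its off-diagonal and diagonal parts. The first has $L^2$ norm at most $\sqrt2\,n^{-1}\operatorname{tr}A$. The second is a sum of independent variables $\zeta_i=a_{ii}x_{i1}^2/n\ge0$. Subadditivity and concavity of $t\mapsto t^{q-1}$ give $\mathbb E(\sum\zeta_i)^q\le\sum\mathbb E\zeta_i^q+(\sum\mathbb E\zeta_i)^q$, and (5.1) follows.

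For an integer $r\ge2$, symmetry gives $n^{-1}\mathbb E\operatorname{tr}S^r=\mathbb E(\mathbf x_1'S^{r-1}\mathbf x_1/n)$. Substitute $S=S^{(1)}+\mathbf x_1\mathbf x_1'/n$, and put $\beta_a=\mathbf x_1'(S^{(1)})^{a-1}\mathbf x_1/n$. The quadratic form becomes a sum of $2^{r-1}$ products $\beta_{a_1}\cdots\beta_{a_d}$ with $a_1+\dots+a_d=r$. Each product is at most $\max_{a\le r}\beta_a^{r/a}$. By (5.1) and $0\preceq S^{(1)}\preceq S$,
$$
\mathbb E\beta_a^{r/a}\le Kn^{-1}\mathbb E\operatorname{tr}(S^{(1)})^{r-r/a}\le Kn^{-1}\big(p+\mathbb E\operatorname{tr}S^{r-1}\big).
$$
Since $\mathbb E\operatorname{tr}S=p$, induction gives $\mathbb E\operatorname{tr}S^r\le K_rn$ for every integer $r$. Hence $\mathbb E\|S\|^r\le(\mathbb E\operatorname{tr}S^N)^{r/N}\le Kn^{r/N}$ for every fixed integer $N\ge r$. $\square$
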